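# System-Aware Unlearning Revisited: One Inequality, All Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Sekhari and Sridharan (2025) use selective sampling to unlearn a linear classifier exactly, in the system-aware sense, with sublinear memory. Their analysis follows the predictor through the deletions one at a time and then takes a union bound over compression sets. We give a short, self-contained proof that needs neither step. One matrix inequality handles all deletions together, and generalization follows because the sampler's query region only shrinks. We recover exactness and the memory bound, and we obtain a larger deletion capacity. The excess risk bound cannot be proved verbatim, because a two-dimensional example shows that it is false as printed. We prove it, with a logarithm removed, for the risk away from the decision boundary. For the full risk we prove it with one additional term, which the example attains up to a constant.

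## 1 Introduction

A system that is asked to forget part of its training data must remove that data from both its model and its memory, while continuing to predict well. Lu et al. (2025) introduced *system-aware unlearning* to describe this task against an attacker who sees only what the system retains. Their main result (Theorems 4.1–4.3) concerns linear classification. The algorithm keeps the points queried by the BBQ sampler of Cesa-Bianchi et al. (2009) and fits ridge regression to those that have not been deleted.

Most of their proof concerns accuracy after deletion. It rests on seven auxiliary results, including a Sherman–Morrison expansion for a single deletion and an induction over deletions. It also uses an imported confidence bound and a sample compression argument. This leads to our question: *How much of that work is needed to see that the unlearned model is accurate?*

**Contributions.** We analyze the same algorithm under the same assumptions.

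- We give a *short proof* of exactness, memory, deletion capacity and excess risk (Theorems 3.1 and 3.2). Beyond elementary linear algebra and Markov's inequality, it uses only Hoeffding's lemma.
- We obtain a *larger deletion capacity*. The dimension and the confidence term are subtracted from the capacity instead of dividing it. The guarantee holds for all deletion sets simultaneously.
- We show that *the printed risk bound needs a correction* (Theorem 3.4), and we derive its valid forms from our theorem (Corollary 3.3). This correction is the only respect in which we prove less than the original statement.

## 2 Setup and Unlearning Definition

A dataset $S$ is a sequence of labeled examples, and its subsets inherit its order. We name examples by their indices, although the indices are not stored. For an algorithm $\mathcal A$ and deletion requests $U\subseteq S$, the *state-of-system* $\mathsf I_{\mathcal A}(S,U)$ is everything retained after learning $S$ and unlearning $U$. We need only the deterministic, exact case of the definition.

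**Definition 2.1** (Exact system-aware unlearning; Lu et al., 2025). The algorithm $\mathcal A$ is an exact system-aware unlearning algorithm if every $S$ has a subset $S'$ with
$$\mathsf I_{\mathcal A}(S,U)=\mathsf I_{\mathcal A}(S'\setminus U,\emptyset)\qquad\text{for all }U\subseteq S.$$

The role of $S'$ will be played by the *core set* $\mathfrak C(S)$, which consists of the examples that the sampler queries.

## 3 Unlearning for Linear Classification via Selective Sampling

**Assumptions.** The examples $(x_t,y_t)_{t\le T}$ are i.i.d., with $x_t\in\mathbb R^d$, $\|x_t\|\le1$ and $y_t\in\{\pm1\}$. Some $u$ with $\|u\|\le1$ satisfies $\mathbb E[y\mid x]=u^\top x$. We take $T\ge3$ and $0<\delta\le1/e$, and set $\operatorname{sign}(0)=1$. Conditioning on $x$ shows that the excess $0$–$1$ risk of $w$ over $u$ is
$$\mathcal E(w)=\mathbb E\big[\,|u^\top x|\cdot\mathbf 1\{\operatorname{sign}(w^\top x)\ne\operatorname{sign}(u^\top x)\}\big].\tag{1}$$
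Let $\mathcal E_\varepsilon(w)$ be the same expectation conditioned on $|u^\top x|>\varepsilon$, with value zero if that event is null. Write
$$N_T=|\mathfrak C(S)|,\qquad T_\varepsilon=\#\{t:|u^\top x_t|\le\varepsilon\}.$$

> **Algorithm 1** (Lu et al., 2025)
>
> *Parameters:* capacity $K\ge1$ and threshold $\tau=T^{-\kappa}$, where $0\le\kappa\le1$.
>
> 1. Start from $A_0=KI$ and $Q=\emptyset$.
> 2. Read the examples in order. If $x_t^\top A_{t-1}^{-1}x_t>\tau$, query $y_t$, add the example to $Q$, and set $A_t=A_{t-1}+x_tx_t^\top$. Otherwise set $A_t=A_{t-1}$. The final $Q$ is $\mathfrak C(S)$.
> 3. Given $U$, retain $Q\setminus U$ and predict $\operatorname{sign}(w_U^\top x)$, where
> $$w_U=\Big(KI+\sum_{t\in Q\setminus U}x_tx_t^\top\Big)^{-1}\sum_{t\in Q\setminus U}y_tx_t .$$

The two sums in step 3 are maintained by subtracting the deleted terms. As in the original proof, $K$ and $\tau$ keep their values when the algorithm is run on a subset of $S$.

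**Theorem 3.1.** *For all $U\subseteq S$, we have $\mathfrak C(\mathfrak C(S)\setminus U)=\mathfrak C(S)\setminus U$. Algorithm 1 satisfies Definition 2.1 with $S'=\mathfrak C(S)$ and state $(w_U,\mathfrak C(S)\setminus U)$. Moreover,*
$$N_T\le\bar N:=2dT^\kappa\log(1+T).$$

**Theorem 3.2.** *Put $\ell=\log(4/\delta)$ and $\rho=8\sqrt{(K+d+\ell)\,T^{-\kappa}}$. With probability at least $1-\delta$, every $U$ containing at most $K$ core set points satisfies*
$$\mathcal E(w_U)\le\frac{2\,(N_T+\rho T_\rho+2\ell)}{T}\tag{2}$$
*and, for every $\varepsilon\ge\rho$ with $T_\varepsilon<T$,*
$$\mathcal E_\varepsilon(w_U)\le\frac{32\,(N_T+\ell)}{T-T_\varepsilon}.\tag{3}$$

**Proof Sketch.** Deleting $K$ points subtracts at most $KI$ from $A_T$ and leaves at least $KI$, so at least half of the matrix survives. Cauchy–Schwarz then gives $|(w_U-u)^\top x|\le\rho$ at every $x$ that the sampler would no longer query. The region that it would still query has only shrunk over time, and the data hit this shrinking region $N_T$ times. Its final probability is therefore $O((N_T+\ell)/T)$. Every disagreement with $u$ outside it costs at most $\rho$. Appendix B has the complete proof. ∎

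**Memory and Deletion Capacity.** The system holds $O(dT^\kappa\log T)$ examples and $O(d^2)$ further numbers. The condition $\varepsilon\ge\rho$ allows
$$K\le\frac{\varepsilon^2T^\kappa}{64}-d-\log\frac4\delta$$
core set deletions, along with any number of other deletions. Both $U$ and $\varepsilon$ may be chosen after seeing the data.

### 3.1 How Does This Compare with the Original Statement?

For $\kappa>0$, Lu et al. choose a margin $\bar\varepsilon$ by minimizing their regret bound
$$F(\varepsilon)=\varepsilon T_\varepsilon+C_0\Big(\frac L\varepsilon+\varepsilon^{-2/\kappa}\Big),\qquad L=K+d\log T+\log\frac T\delta,$$
where $C_0>0$ is a constant. The infimum need not be attained, so we allow any $\bar\varepsilon>0$ with $F(\bar\varepsilon)\le2\inf F$. Their capacity condition, with an explicit constant, is
$$K\le\frac{\bar\varepsilon^2\,T^\kappa}{320\,d\log T\log(1/\delta)}.\tag{4}$$
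Under this condition, their Theorem 4.3 asserts that $\mathcal E(w_U)$ is
$$O\Big(\frac{N_T\log T+\log(1/\delta)}{T-T_{\bar\varepsilon}-N_T}\Big).\tag{5}$$
Any other fixed constant may replace $320$ below once $T$ is large.

**Corollary 3.3.** *On the event of Theorem 3.2, suppose that (4) holds and the denominator in (5) is positive. Then $\rho\le\bar\varepsilon$, and after any $K$ or fewer core set deletions:*

1. *The bound (5) holds for $\mathcal E_{\bar\varepsilon}(w_U)$, even without the factor $\log T$.*
2. *It holds for $\mathcal E(w_U)$ after adding $\rho T_\rho\le\bar\varepsilon T_{\bar\varepsilon}$ to the numerator. In particular, it holds as printed whenever $\rho T_\rho=O(N_T\log T)$, for example under a hard margin larger than $\rho$.*
3. *If $\kappa\ge\sqrt3-1$, it holds for $\mathcal E(w_U)$ with no added term, provided $N_T$ in the numerator is read as the memory bound $\bar N$.*

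### 3.2 Why Is a Correction Needed?

The original proof bounds the probability of at most $j=T_{\bar\varepsilon}+K$ errors in $n$ trials, each with error probability at least $p$, by $(1-p)^{n-j}$. This omits the factor $\binom nj$ for the positions of the errors. The omission affects the statement as well as the proof.

**Theorem 3.4.** *Fix $\kappa\in(0,1)$, $\delta$ and $C_0$. For each large $T$ there are a capacity $K$ and a distribution with $d=2$ that satisfy the assumptions and have the following property. With probability tending to one, (4) holds, the denominator in (5) is at least $T/3$, and*
$$\mathcal E(w_\emptyset)\ge\frac{\rho}{65},\qquad\text{whereas}\qquad\frac{N_T\log T+\log(1/\delta)}{T}=o(\rho).$$
*If $\kappa<\sqrt3-1$, this remains true with $\bar N$ in place of $N_T$.*

So (5) can fail before any point is deleted, and the term $\rho T_\rho/T\le\rho$ in (2) is attained up to a constant. The threshold $\sqrt3-1$ in Corollary 3.3 is also exact.

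## 4 Conclusion

Two facts explain the accuracy of Algorithm 1. Regularization by $K$ preserves half of the design matrix through any $K$ deletions, and a shrinking region that is seldom hit has small probability. These facts give a short proof, a larger capacity and the missing term in the risk bound. We have not treated the extension of Lu et al. to general function classes, where an analogue of the first fact would be needed.

## Appendix A: Related Work

The closest work is Lu et al. (2025), and we know of no other proof of their result. The algorithm, the choice of $K$ as the regularizer, and the deduction of exactness from monotonicity are theirs. So is the plan of controlling predictions at unqueried points of large margin. Our proof of exactness is their argument, expressed through the order on matrices.

The determinant count of queries is standard in selective sampling (Cesa-Bianchi et al., 2009; Dekel et al., 2012). Cesa-Bianchi et al. also use the fact that a query rule which ignores labels leaves the label noise independent. This lets us replace the confidence bound of Agarwal (2013), used in the original proof, by Lemma B.1. The Gaussian averaging in that lemma is the device used by Hsu et al. (2012).

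Lemma B.2 is the exponential supermartingale argument of online-to-batch conversion, in the tradition of Littlestone (1989). Hanneke (2016) uses shrinking error regions to remove logarithms from generalization bounds. Stable compression gives related improvements (Bousquet et al., 2020; Hanneke and Kontorovich, 2021). Azar et al. (2025) control ordinary least squares uniformly over removed subsets, for i.i.d. sub-Gaussian designs. We do not invoke any of these theorems.

## Appendix B: Proofs from Section 3

### B.1 Notation

- $\mu$ is the law of $x$, and $\|v\|_M=\sqrt{v^\top Mv}$.
- $A=A_T=KI+\sum_{t\in Q}x_tx_t^\top$.
- $\xi_t=y_t-u^\top x_t$, so $|\xi_t|\le2$, and $\zeta=\sum_{t\in Q}\xi_tx_t$.
- $G_t=\{x:x^\top A_t^{-1}x>\tau\}$ is the query region after round $t$.
- $H_\varepsilon=\{x:|u^\top x|>\varepsilon\}$.

Inversion reverses the order $\preceq$ on positive definite matrices. In particular, $G_0\supseteq G_1\supseteq\dots\supseteq G_T$.

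### B.2 Main Proofs

**Proof of Theorem 3.1.** Run the sampler on $Q\setminus U$. When it reaches example $t$, it has seen only examples of $Q$ that precede $t$, so its matrix $A'$ satisfies $A'\preceq A_{t-1}$. Hence
$$x_t^\top (A')^{-1}x_t\ge x_t^\top A_{t-1}^{-1}x_t>\tau,$$
and $t$ is queried again. Both runs therefore retain exactly $Q\setminus U$, and the state is a function of the retained examples.

Each query multiplies the determinant by $1+x_t^\top A_{t-1}^{-1}x_t>1+\tau$. Since $A\preceq(K+T)I$,
$$(1+\tau)^{N_T}\le\frac{\det A}{\det A_0}\le(1+T)^d.$$
Take logarithms and use $\log(1+\tau)\ge\tau/2$. ∎

**Proof of Theorem 3.2.** Apply Lemmas B.1 and B.3 below. Apply Lemma B.2 once to the sets $G_t$ and once to the constant sequence $H_\rho^c$. With probability at least $1-4e^{-\ell}=1-\delta$, all four conclusions hold. In particular,
$$\|\zeta\|_{A^{-1}}\le2\sqrt{d+\ell},\qquad\mu(G_T)\le\frac{2(N_T+\ell)}T,\qquad\mu(H_\rho^c)\le\frac{2(T_\rho+\ell)}T.\tag{6}$$
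This event does not involve $U$, and the rest of the proof is deterministic.

Let $|Q\cap U|\le K$ and put $B=KI+\sum_{t\in Q\setminus U}x_tx_t^\top$. Each $x_tx_t^\top\preceq I$, so
$$A\preceq B+KI\preceq2B.\tag{7}$$
The definition of $w_U$ gives
$$B(w_U-u)=\zeta-r,\qquad\text{where}\quad r=Ku+\sum_{t\in Q\cap U}\xi_tx_t.$$
Here $\|r\|\le3K$ and $A\succeq KI$, so $\|r\|_{A^{-1}}\le3\sqrt K$. For $x\notin G_T$, Cauchy–Schwarz and (7) yield
$$
\begin{aligned}
|(w_U-u)^\top x|&\le\|x\|_{B^{-1}}\|\zeta-r\|_{B^{-1}}\le2\,\|x\|_{A^{-1}}\|\zeta-r\|_{A^{-1}}\\
&\le2\sqrt\tau\,\big(2\sqrt{d+\ell}+3\sqrt K\big)\le2\sqrt{13\,\tau(K+d+\ell)}\le\rho.
\end{aligned}
$$
Thus $w_U$ and $u$ predict the same label on $H_\rho\setminus G_T$. By (1),
$$\mathcal E(w_U)\le\mu(G_T)+\min(\rho,1)\,\mu(H_\rho^c),$$
and (2) follows from (6).

Finally, let $\varepsilon\ge\rho$. If $0<T-T_\varepsilon<\ell$, then (3) holds because its right side exceeds one. If $T-T_\varepsilon\ge\ell$, combine $\mathcal E_\varepsilon(w_U)\le\mu(G_T)/\mu(H_\varepsilon)$ with (6) and Lemma B.3. ∎

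### B.3 Auxiliary Results

**Lemma B.1.** *With probability at least $1-e^{-\ell}$, we have $\|\zeta\|_{A^{-1}}^2\le4(d+\ell)$.*

**Proof.** Condition on $x_1,\dots,x_T$, which fixes $Q$ and $A$. The $\xi_t$ are then independent and centered, and each lies in an interval of length two. Hoeffding's lemma (Hoeffding, 1963) states that such a variable satisfies $\mathbb Ee^{\theta\xi_t}\le e^{\theta^2/2}$ for all real $\theta$.

Put $Z=A^{-1/2}\zeta$. Since $\sum_{t\in Q}x_tx_t^\top\preceq A$, we get $\mathbb Ee^{v^\top Z}\le e^{\|v\|^2/2}$ for every $v$. For an independent standard Gaussian vector $g\in\mathbb R^d$,
$$\mathbb Ee^{\|Z\|^2/4}=\mathbb Ee^{g^\top Z/\sqrt2}\le\mathbb Ee^{\|g\|^2/4}=2^{d/2}\le e^d.$$
Apply Markov's inequality. ∎

**Lemma B.2.** *Let $R_0\supseteq\dots\supseteq R_T$ be sets, with $R_t$ determined by $x_1,\dots,x_t$, and let $n=\#\{t:x_t\in R_{t-1}\}$. With probability at least $1-e^{-\ell}$, we have $\mu(R_T)\le2(n+\ell)/T$.*

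**Proof.** Given the earlier inputs, $e^{-\mathbf 1\{x_t\in R_{t-1}\}}$ has mean $1-(1-e^{-1})\mu(R_{t-1})\le e^{-\mu(R_{t-1})/2}$. By nesting and successive conditioning,
$$\mathbb E\,e^{T\mu(R_T)/2-n}\le\mathbb E\prod_{t=1}^Te^{\mu(R_{t-1})/2-\mathbf 1\{x_t\in R_{t-1}\}}\le1.$$
Apply Markov's inequality. ∎

The last lemma is needed only for the conditional bound (3).

**Lemma B.3.** *With probability at least $1-e^{-\ell}$, every $\varepsilon>0$ with $T-T_\varepsilon\ge\ell$ satisfies $\mu(H_\varepsilon)>(T-T_\varepsilon)/(16T)$.*

**Proof.** Fix an integer $k\ge\ell$. The sets $H_\varepsilon$ are nested, so those of mass at most $k/(16T)$ have a union of mass at most $k/(16T)$. This union contains $k$ or more sample points with probability at most
$$\binom Tk\Big(\frac k{16T}\Big)^k\le\Big(\frac e{16}\Big)^k\le2^{-k}e^{-\ell}.$$
Sum over $k$, and note that $H_\varepsilon$ contains exactly $T-T_\varepsilon$ sample points. ∎

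## Appendix C: Proofs from Sections 3.1 and 3.2

This appendix compares our bounds with the printed one. Theorems 3.1 and 3.2 do not depend on it.

**Proof of Corollary 3.3.** We have $\ell\le3\log(1/\delta)$, so $K+d+\ell\le5Kd\log(1/\delta)$. By (4), $\rho^2\le\bar\varepsilon^2/\log T\le\bar\varepsilon^2$. Part 1 now follows from (3), and part 2 from (2).

For part 3, it is enough to show that $\bar\varepsilon T_{\bar\varepsilon}=O(T^\kappa)$. This is immediate if $\bar\varepsilon\le T^{\kappa-1}$, so assume $\bar\varepsilon>T^{\kappa-1}$. From $F(\bar\varepsilon)\le2F(\bar\varepsilon/4)$ and $T_{\bar\varepsilon/4}\le T_{\bar\varepsilon}$, we get
$$\bar\varepsilon T_{\bar\varepsilon}\le\tfrac12\bar\varepsilon T_{\bar\varepsilon}+O\big(L/\bar\varepsilon+\bar\varepsilon^{-2/\kappa}\big).$$
A positive denominator in (5) forces $\bar\varepsilon<1$. By (4),
$$L\le4Kd\log T\log(1/\delta)\le\bar\varepsilon^2T^\kappa,$$
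so $L/\bar\varepsilon\le T^\kappa$. Also $\bar\varepsilon^{-2/\kappa}\le T^{2(1-\kappa)/\kappa}\le T^\kappa$, because $\kappa^2+2\kappa-2\ge0$. ∎

**Proof of Theorem 3.4.** Let $s=T^{-\kappa/(2+\kappa)}$. Then $s^{-2/\kappa}=sT$, and $s^2T^\kappa$ is a positive power of $T$. Set
$$K=\Big\lceil\frac{s^2T^\kappa}{\log^2T}\Big\rceil,\qquad a=\sqrt{K\tau}\sim\frac s{\log T},\qquad b=s\log T,\qquad m=\lceil b^2T^\kappa\rceil,\qquad q=\sqrt{\frac mT}.$$
The numbers $a$, $b$ and $q$ tend to zero, and $\rho\sim8a$. Take $u=(\frac12,\frac12)$, draw $x$ as in the table, and draw $y$ with conditional mean $u^\top x$.

| $x$ | $ae_1$ | $-ae_1$ | $be_2$ | $e_2$ |
|---|---|---|---|---|
| probability | $1/4$ | $1/4$ | $1/2-q$ | $q$ |

*The risk is large.* Since $A_t\succeq KI$ and $a^2/K=\tau$, the points $\pm ae_1$ are never queried. The first coordinate of $w_\emptyset$ is therefore zero, and the two points receive the same prediction. Their Bayes labels differ, so $\mathcal E(w_\emptyset)\ge\frac14\cdot\frac a2\ge\rho/65$ for large $T$.

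*The capacity condition holds.* Let $M$ be the number of sample points on the first axis. With probability tending to one, $0.4T\le M\le0.6T$. Since $L=O(s^2T)$,
$$F(\bar\varepsilon)\le2F(s)=O(sT)=O(s^{-2/\kappa}).$$
The last term of $F$ forces $\bar\varepsilon=\Omega(s)$. Hence $\bar\varepsilon>a/2$ and $T_{\bar\varepsilon}\ge M$. The first term of $F$ then forces $\bar\varepsilon=O(s)$, so $\bar\varepsilon<b/2$ and $T_{\bar\varepsilon}=M$.

Now $K\log T=o(\bar\varepsilon^2T^\kappa)$, which gives (4) with any fixed constant. Since $N_T\le\bar N=o(T)$, the denominator in (5) is at least $T/3$.

*The claimed bound is small.* All the matrices $A_t$ are diagonal. Once $m$ copies of $e_2$ have arrived, the second diagonal entry is at least $b^2T^\kappa$. Indeed, either all $m$ copies were queried, or one was declined, in which case the entry was already at least $T^\kappa$. From then on, $be_2$ is never queried.

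The expected wait for $m$ copies is $m/q$, and the sample contains $qT$ copies in expectation. Therefore
$$\mathbb EN_T\le\frac mq+qT=2\sqrt{mT}=O\big(sT^{(1+\kappa)/2}\log T\big).$$
By Markov's inequality, with probability tending to one,
$$\frac{N_T\log T+\log(1/\delta)}T=O\big(sT^{-(1-\kappa)/2}\log^3T\big)=o(\rho).$$
With $\bar N$ in place of $N_T$, the left side is $O(T^{\kappa-1}\log^2T)$. This is $o(\rho)$ when $1-\kappa>\kappa/(2+\kappa)$, that is, when $\kappa<\sqrt3-1$. ∎
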